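# The Cost of Slicing in Large Deformation Matching with the Energy Distance Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large deformation matching with the Energy-Distance (ED) kernel is made fast by replacing the kernel with an average of $P$ one-dimensional slices. We determine, up to logarithmic factors, how this changes the optimal cost of matching $n$ sample points of $\mathbb R^d$ with a noisy copy. When the ED cost is $\delta\le1$, the sliced cost is
$$\min\Big\{1,\ \delta+\delta\min\Big\{\Big(\frac{n^{1-1/d}}{P}\Big)^{1/2},\Big(\frac{n^{1-2/d}}{\delta P}\Big)^{1/5}\Big\}\Big\}.$$
For $\delta=n^{-o(1)}$, the critical number of slices is therefore $n^{1-2/d+o(1)}$, well below the number $n^{1-1/d}$ suggested by tomography. For $d\ge3$, we also construct a diffeomorphism of arbitrarily small ED cost whose sliced cost exceeds a fixed constant for every finite set of directions. The lower bounds follow from a metric entropy estimate for the non-unique flows of sliced velocity fields.

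## 1. Introduction

In the large deformation (LDDMM) framework, two point clouds are compared through the least kinetic energy of a velocity field carrying one to the other [You10]. Evaluating such a field on $n$ points usually takes $O(n^2)$ operations. Boufadene, Feydy and Vialard [BFV25] reduce this to $O(Pn\log n)$ by using the kernel $-|x-y|$ and averaging its projections on $P$ lines. In their planar experiments, very few lines already give accurate matches.

In this paper, we ask how large $P$ must be for the *optimal matching cost* to survive this approximation. The error bounds of [HWAH24, HJQ25, BFV25] concern kernel sums on a given configuration, and the sampling theorems of tomography [Nat86, AFST23] concern a motionless object. The classical sampling rule asks for $h^{1-d}$ directions at resolution $h=n^{-1/d}$, that is, $P=n^{1-1/d}$. In a matching problem, however, the optimizer also moves the cloud relative to the slices. On the control side, restricted families of fields are known to interpolate finite configurations [GV24], with a trade-off between width and number of switches [AHZ24], and the cost of approximation by flows is studied as a distance in [CLLS26]. To our knowledge, these works give no estimate of the sliced matching cost in terms of $n$ and $P$.

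**Main contribution:** We compute this cost, up to logarithms, for a stratified random sample and a noisy copy of it (Theorem 2.1). The answer contains a nonlinear regime in which the cost grows like the power $4/5$ of the noise. In this regime it pays to shear the whole cloud, so that each slice sweeps an arc of directions. This lowers the critical number of slices to $n^{1-2/d}$ (Corollary 2.2), and no choice of directions does better, even one adapted to the data. For $d\ge3$, we deduce from the same estimates that the limits $n\to\infty$ and $P\to\infty$ do not commute, already for a single $C^2$ deformation (Theorem 2.3).

**Main challenges:** Our lower bounds compare metric entropies, as in Vitushkin's theorem on superpositions [Vit54, KT59]. But sliced fields are only $1/2$-Hölder, and their integral curves can merge and branch, so a net of fields does not give a net of flows. We encode the flow by successive corrections instead. This combines the derivation of covering numbers from perceptron mistake bounds [Zha02] with stability outside a small set, in the spirit of [CDL08].

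For the upper bounds, all $n$ points must be matched exactly, at distances where a direct linearization fails. We linearize around a shear which is undone afterwards, an instance of Coron's return method [Cor92]. The error is then controlled by the averaging estimates of nonlinear Young integration [CG16].

**Structure of the paper:** The model is recalled below and the results are stated in Section 2. Section 3 contains the entropy estimates. We derive the lower bounds in Section 4 and construct the matchings in Section 5.

**Perspectives:** We have not optimized the logarithms. Our matchings oscillate in time, so they save slices but need not save computation after time discretization. We also leave open whether, in the plane, a bounded number of slices is enough for all deformations.

### 1.1. Sliced velocity fields.

Throughout, $d\ge2$, $\Omega=[0,1]^d$, and $c,C$ denote positive constants depending only on $d$. For a probability measure $\nu$ on $\mathbb S^{d-1}$, let
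$$K_\nu(x)=-c_d\int|\theta\cdot x|\,d\nu(\theta),$$
where $c_d$ is chosen so that the uniform measure $\sigma$ gives $K_\sigma(x)=-|x|$. The sliced kernel with directions $\Theta=(\theta_1,\dots,\theta_P)$ corresponds to $\nu_\Theta=\frac1P\sum_p\delta_{\theta_p}$.

The functions $\Phi_x(\theta,s)=\mathbf 1_{s<\theta\cdot x}-\mathbf 1_{s<0}$ satisfy, in $L^2(\nu\otimes ds)$,
$$\|\Phi_x-\Phi_y\|^2=\int|\theta\cdot(x-y)|\,d\nu(\theta)\le|x-y|.\tag{1.1}$$
Hence they form a feature map for $K_\nu/(2c_d)$ on measures of total mass zero. The velocity fields of the model are
$$v_t(x)=\alpha_t+\langle F_t,\Phi_x\rangle=\alpha_t+\int\!\!\int_0^{\theta\cdot x}F_t(\theta,s)\,ds\,d\nu(\theta),$$
where $\alpha$ and $F$ are measurable and $\mathbb R^d$-valued, with $\int_0^1(|\alpha_t|+\|F_t\|)\,dt<\infty$.

**Definition 1.1 (Matching distance).** For $X=(x_i)$ and $Y=(y_i)$ in $(\mathbb R^d)^n$, let $D_\nu(X,Y)$ be the infimum of $\int_0^1\|F_t\|\,dt$ over the fields having, for each $i$, an integral curve from $x_i$ to $y_i$. We write $D=D_\sigma$ and $D_\Theta=D_{\nu_\Theta}$.

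Up to a constant factor, $D_\nu^2$ is the optimal energy of the unregularized exact matching problem of [BFV25], with free translations. It is symmetric, and $D_\nu$ satisfies the triangle inequality. For $\nu=\sigma$, the least norm of an $F$ representing a compactly supported field is equivalent to the $\dot H^{(d+1)/2}$ norm of that field [BFV25, Section 2].

We call $F$ an *$L$-control* if $\|F_t\|\le L$ for almost every $t$, and we set $v^F_t(x)=\langle F_t,\Phi_x\rangle$. By (1.1), $|v_t^F(x)|\le L\sqrt{|x|}$. So there is an integer $R=R(d)$ such that, for $L\le1$, the integral curves of $v^F$ issued from $\Omega$ stay in the ball $B_R$ and are $RL$-Lipschitz.

**Lemma 1.2 (Normalization).** *Let $X\subset\Omega$, $Y\subset[-1,2]^d$ and $D_\nu(X,Y)<L\le1$. Then there are an $L$-control $F$ and a vector $b$ with $|b|\le C$ such that $v^F$ has an integral curve from each $x_i$ to $y_i-b$.*

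*Proof.* Take a field $v$ of cost less than $L$, and an integral curve $b_t$ issued from $0$. The field $v_t(x+b_t)-v_t(b_t)$ vanishes at $0$ and is represented by $F_t(\theta,s+\theta\cdot b_t)$, which has the same norm. Reparametrize time proportionally to $\int_0^t(\|F_\tau\|+\varepsilon)\,d\tau$, with $\varepsilon$ small, and set $b=b_1$. Since $y_1-b\in B_R$, we have $|b|\le C$. ∎

## 2. Matching a point cloud with a noisy copy.

In this section, we describe the data and state the results. Let $n=h^{-d}$ with $1/h$ an integer, and divide $\Omega$ into $n$ cubes of side $h$. Draw $x_i$ uniformly in the cube of side $h/2$ concentric with the $i$-th one. Set
$$y_i=x_i+r\xi_i,\qquad r=\delta\,n^{-\frac{d+1}{2d}},$$
where the $\xi_i$ are uniform in $[-1,1]^d$ and all draws are independent. We assume $\delta\le1$ and $r\ge n^{-2}$, and we define
$$\mu=\min\Big\{\frac{rn}{\sqrt P},\Big(\frac{r^4n^3}{P}\Big)^{1/5}\Big\}=\delta\min\Big\{\Big(\frac{n^{1-1/d}}{P}\Big)^{1/2},\Big(\frac{n^{1-2/d}}{\delta P}\Big)^{1/5}\Big\}.$$
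We always take $n\ge n_0(d)$, so that in particular $r\le h/8$. By *random directions* we mean independent uniform directions, independent of the data.

**Theorem 2.1 (Cost of slicing).** *Each of the following holds with probability at least $1-1/n$.*

1. *We have $c\,\delta/\log^3n\le D(X,Y)\le C\delta$. The lower bound also holds for $D_\nu$, for any $\nu$ chosen independently of the data.*
2. *If $P\le n^{1-1/d}$, then $D_\Theta(X,Y)\ge c\min\{1,\mu/\log^2n\}$ simultaneously for all families $\Theta$ of $P$ directions.*
3. *For $P\ge C\log^2n$ random directions,*
$$\frac{c}{\log^3n}\,\min\{1,\delta+\mu\}\le D_\Theta(X,Y)\le C\log^3n\;\min\{1,\delta+\mu\}.$$

The value $1$ is the order of the cost of contracting $X$ to a point and expanding it to $Y$. The transition between this cost and the ED cost can be stated with no logarithmic loss in the distances.

**Corollary 2.2 (Critical number of slices).** *Each of the following holds with probability at least $1-1/n$.*

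1. *If $P\le\delta^4n^{1-2/d}/\log^{10}n$, then $D_\Theta(X,Y)\ge c$ for all families of $P$ directions.*
2. *If $P\ge\delta^{-1}n^{1-2/d}\log n$, then $D_\Theta(X,Y)\le C\delta$ for random directions. When $d=2$, we assume here that $\delta\le c/\log n$.*

For $d\ge3$ we have $(d+1)/2<3d/4$. The obstruction then appears for one fixed deformation and all sufficiently dense clouds.

**Theorem 2.3 (No finite number of slices suffices).** *Let $d\ge3$, let $\gamma\in(\frac{d+1}2,\frac{3d}4)$ be a non-integer, and let $\varepsilon>0$. There is a diffeomorphism $\varphi$, equal to the identity outside $\Omega$ and with $\|\varphi-\mathrm{Id}\|_{C^\gamma}\le\varepsilon$, such that:*

1. *$D(X,\varphi(X))\le\varepsilon$ for every finite cloud $X\subset\Omega$.*
2. *For every $P$ there is $h_P>0$ such that $D_\Theta(X,\varphi(X))\ge c$ for every family of $P$ directions and every finite $h_P$-dense cloud $X\subset\Omega$.*

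**Remark 2.4.** Fix $X$ and let the number of random directions tend to infinity. The kernel matrices converge uniformly along the collision-free path used in the proof of (1), so $\limsup_PD_\Theta(X,\varphi(X))\le\varepsilon$ almost surely. Refining the cloud first gives at least $c$, which does not depend on $\varepsilon$.

## 3. Metric entropy of sliced flows.

In this section, we bound the information needed to locate most integral curves of an $L$-control with precision $\rho$. Fix $L,\rho\in(0,1]$, and set $\ell=\log(3/\rho)$ and $H=L^2(dt\otimes\nu\otimes ds)$. To a continuous curve $z$ we attach the elements of $H$
$$\Phi(z,\tau)=\mathbf 1_{t\le\tau}\,\Phi_{z(t)}(\theta,s),\qquad\Psi(z)=\mathbf 1_{|s-\theta\cdot z(t)|\le\rho}.$$
Both depend continuously on $z$ for the uniform norm, and $\|\Psi(z)\|^2=2\rho$. If $|z-\bar z|\le\rho$ on $[0,\tau]$, then
$$|\langle F,\Phi(z,\tau)-\Phi(\bar z,\tau)\rangle|\le\langle|F|,\Psi(\bar z)\rangle.\tag{3.1}$$
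We partition $\Omega$ into $\lceil8\sqrt d/\rho\rceil^d$ equal cubes, called *cells*. Their diameter is at most $\rho/8$.

**Definition 3.1 (Sketches).** A *$\rho$-trajectory* of $F$ is a continuous curve $z$ with $z(0)\in\Omega$ and
$$|z(\tau)-z(0)-\langle F,\Phi(z,\tau)\rangle|\le\rho/8\quad\text{for all }\tau\in[0,1].$$
A *$\rho$-sketch* consists of a Borel set $U\subset\Omega$ and one curve $\bar z_Q$ for each cell $Q$. It *tracks* a curve $z$ with $z(0)\in Q$ if either $z(0)\notin U$ or $\|z-\bar z_Q\|_\infty\le\rho$. It tracks $F$ if it tracks all the $\rho$-trajectories of $F$.

### 3.1. Encoding a flow by successive corrections.

We first show that a given function has little mass in the tubes around most integral curves of a given field.

**Lemma 3.2 (Light tubes).** *Let $F$ be an $L$-control and let $G\in H$ satisfy $\|G\|\le L$. Outside a family of cells of total volume at most $CL$, each cell $Q$ admits an integral curve $\bar z_Q$ of $v^F$ with $\bar z_Q(0)\in\overline Q$ and*
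$$\langle|G|,\Psi(\bar z_Q)\rangle\le\rho/8.$$

*Proof.* Mollify $F$ in the variable $s$. The result $F^\varepsilon$ is an $L$-control whose field $v^\varepsilon$ has a flow of diffeomorphisms $\phi_t$. Set
$$q_t(x)=|\operatorname{div}v^\varepsilon_t(x)|+\frac8\rho\int\!\!\int_{|s-\theta\cdot x|\le\rho}|G_t(\theta,s)|\,ds\,d\nu(\theta).$$
The first term is at most $\int|F^\varepsilon_t(\theta,\theta\cdot x)|\,d\nu$. By Fubini's theorem and the Cauchy–Schwarz inequality, $\int_0^1\int_{B_R}q\le CL$.

Let $\tau(x)$ be the first time at which $\int_0^\tau q_t(\phi_t(x))\,dt=1$, with $\tau(x)=1$ if there is none. For $t\le\tau(x)$, the Jacobian of $\phi_t$ at $x$ is at least $e^{-1}$. Changing variables gives
$$\int_\Omega\int_0^{\tau(x)}q_t(\phi_t(x))\,dt\,dx\le e\int_0^1\!\!\int_{B_R}q\le CL.$$
Thus $\int_0^1q_t(\phi_t(x))\,dt\le1$ outside a set of volume at most $CL$. Every cell not contained in that set has a suitable curve for $F^\varepsilon$.

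Let $\varepsilon\to0$ along a sequence for which this family of cells is constant and the curves converge uniformly. Since $F^\varepsilon\to F$ in $H^d$, the limits are integral curves of $v^F$, and they satisfy the same bound. ∎

For each pair $(F,G)$ we fix one such choice. It defines a sketch $\mathcal S(F,G)$, whose set $U$ is the union of the retained cells.

**Lemma 3.3 (Compression).** *Let $\mathcal F$ be a set of $L$-controls, $A\subset\Omega$ a Borel set, $W\subset H$ a finite-dimensional subspace and $\eta>0$. Suppose that*
$$\operatorname{dist}(\Phi(\bar z,\tau),W)\le\eta\tag{3.2}$$
*whenever $\bar z$ is an $RL$-Lipschitz curve in $B_R$ which, on $[0,\tau]$, stays within $\rho$ of a $\rho$-trajectory issued from $A$ of some $F\in\mathcal F$. Then there is a family of at most*
$$\exp\Big(C\ell\Big[\dim W+\frac{L^2\eta^2}{\rho^2}+\frac{L^2}\rho\Big]\Big)$$
*$\rho$-sketches, one of which tracks any given $F\in\mathcal F$. Each set $U$ is the intersection of $A$ with a union of cells, and $|A\setminus U|\le CL$.*

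*Proof.* Let $\Pi$ be the orthogonal projection on $W^d$ and let $\iota=\rho/(16\sqrt{dR})$. Fix an $\iota$-net of the unit ball of $W^d$ with at most $\exp(C\ell\dim W)$ points. Given $F\in\mathcal F$, choose a point $w$ of the net within $\iota$ of $\Pi F$. The closed convex set
$$\mathcal K_0=\{(F',G'):\ F'\text{ is an }L\text{-control},\ \|G'\|\le L,\ \|\Pi F'-w\|\le\iota\}$$
contains $(F,|F|)$.

We construct decreasing closed convex sets $\mathcal K_k$, all containing $(F,|F|)$. Let $(F_k,G_k)$ be the element of least norm of $\mathcal K_k$. If $\mathcal S(F_k,G_k)$, with its set $U$ intersected with $A$, tracks $F$, we stop.

Otherwise there are a retained cell $Q$, with curve $\bar z=\bar z_Q$, a $\rho$-trajectory $z$ of $F$ issued from $A\cap Q$, and a first time $\tau'$ at which $|z-\bar z|=\rho$. Subtracting the integral equations of $z$ and $\bar z$ and using (3.1), we get
$$\rho\le\frac\rho4+\langle|F|,\Psi(\bar z)\rangle+|\langle F-F_k,\Phi(\bar z,\tau')\rangle|.$$
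So one of the following cases occurs.

*Case 1: $\langle|F|,\Psi(\bar z)\rangle\ge\rho/4$.* Define $\mathcal K_{k+1}$ by adding the constraint $\langle G',\Psi(\bar z)\rangle\ge\rho/4$. Since $\langle G_k,\Psi(\bar z)\rangle\le\rho/8$, we obtain
$$\|G_{k+1}-G_k\|^2\ge\rho/128.$$

*Case 2: $|\langle F-F_k,\Phi(\bar z,\tau')\rangle|\ge\rho/2$.* This expression is $2\sqrt R$-Lipschitz in $\tau'$. Round $\tau'$ down to a multiple $\tau$ of $\rho/(8\sqrt R)$. For some $e\in\{\pm e_1,\dots,\pm e_d\}$, the constraint
$$e\cdot\langle F'-F_k,\Phi(\bar z,\tau)\rangle\ge\frac{\rho}{4\sqrt d}$$
holds for $F'=F$, and we add it to define $\mathcal K_{k+1}$. Splitting $\Phi(\bar z,\tau)$ along $W$ and $W^\perp$ and using (3.2) gives
$$\frac\rho{4\sqrt d}\le2\iota\sqrt R+\eta\|F_{k+1}-F_k\|,\qquad\text{hence}\qquad\|F_{k+1}-F_k\|^2\ge\frac{\rho^2}{64\,d\,\eta^2}.$$

Since $(F_k,G_k)$ is the projection of the origin on $\mathcal K_k\supset\mathcal K_{k+1}$,
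$$\|(F_{k+1},G_{k+1})\|^2\ge\|(F_k,G_k)\|^2+\|F_{k+1}-F_k\|^2+\|G_{k+1}-G_k\|^2.$$
These squared norms are at most $2L^2$. The construction therefore stops after at most $C(L^2/\rho+L^2\eta^2/\rho^2)$ corrections.

The final sketch is determined by $w$ and by the list of corrections. Each correction is specified by the case, $Q$, $\tau$ and $e$, which leaves at most $C\rho^{-d-1}$ possibilities. Counting the lists ends the proof. ∎

### 3.2. Two entropy bounds.

With finitely many slices, a control consists of $P$ functions of the two variables $(t,s)$. This leads to an exponent which does not depend on $d$.

**Proposition 3.4 (Entropy with $P$ slices).** *There is a family of at most*
$$\exp\Big(C\ell^2\Big[P+\frac{\sqrt P\,L}{\rho}+\frac{P^{1/3}L^{5/3}}{\rho^{4/3}}\Big]\Big)$$
*$\rho$-sketches with the following property. For any $P$ directions and any $L$-control $F$, one of these sketches tracks all the integral curves of $v^F$ issued from $\Omega$. Each set $U$ is a union of cells, and $|\Omega\setminus U|\le CL$.*

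*Proof.* Round the directions to a net of the sphere of mesh $\rho^2/(64R)$, keeping the profiles $F_t(\theta_p,\cdot)$ and averaging those whose directions become equal. This changes the field by at most $\rho/8$ on $B_R$. Integral curves thus become $\rho$-trajectories of an $L$-control. There are at most $\exp(CP\ell)$ rounded families, so we may fix $\Theta$.

Let $N\le1/\rho$ and $T$ be powers of two with $1+LN\le T\le2(1+LN)$. Let $W$ be spanned by the functions $\mathbf 1_I(t)\mathbf 1_{\theta=\theta_p}\mathbf 1_J(s)$, where $I\subset[0,1]$ and $J\subset[-R,R]$ are dyadic intervals with
$$|I|=2^{-k}/T,\qquad|J|=2^k/N,\qquad0\le k\le\log_2N.$$
Then $\dim W\le C\ell PNT$.

Let $\bar z$ be an $RL$-Lipschitz curve in $B_R$. Split $[0,\tau]$ into at most $T$ intervals $I$ with $k=0$, at most one interval for each other value of $k$, and a remainder of length at most $1/(NT)$. On each $I$, replace $\theta_p\cdot\bar z(t)$ by a fixed multiple of $2^k/N$, and discard the remainder. This turns $\Phi(\bar z,\tau)$ into an element of $W$. Each interval contributes to the squared error at most
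$$|I|\,\big(2^k/N+RL|I|\big)\le C/(NT),$$
and so does the remainder. Thus (3.2) holds with $\eta^2=C\ell/N$.

By Lemma 3.3 with $A=\Omega$, the logarithm of the number of sketches is at most
$$C\ell^2\Big[PN+PLN^2+\frac{L^2}{\rho^2N}\Big].$$
It remains to take for $N$ the largest power of two not exceeding
$$\max\Big\{1,\ \min\Big\{\frac{L}{\rho\sqrt P},\Big(\frac{L}{P\rho^2}\Big)^{1/3}\Big\}\Big\}.\qquad∎$$

The second bound applies to any measure on the directions, and in particular to the ED kernel itself. Here the subspace $W$ is built from coarser sketches of the same flow.

**Proposition 3.5 (Entropy for a general $\nu$).** *For each $\nu$ there is a family of at most*
$$\exp\Big(C\ell^3\Big[1+(L/\rho)^{\frac{2d}{d+1}}\Big]\Big)$$
*$\rho$-sketches with $|\Omega\setminus U|\le C\ell L$, one of which tracks any given $L$-control.*

*Proof.* Let $N=2^J$ be the largest power of two not exceeding $\max\{1,(L/\rho)^{2/(d+1)}\}$. Then $\rho\le1/N$. For $0\le j\le J$, apply Lemma 3.3 at precision $2^{-j}$ with $A=\Omega$, $W=\{0\}$ and $\eta=\sqrt R$. This gives at most $\exp(C\ell N^2)$ lists $(\mathcal S^0,\dots,\mathcal S^J)$ of coarse sketches.

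Fix one list. Let $\mathcal F$ be the set of $L$-controls tracked by all its members, and let $A$ be the intersection of their sets $U$. Then $|\Omega\setminus A|\le C\ell L$. Let $W$ be spanned by the $\Phi(z',\tau')$, where $z'$ is a curve of $\mathcal S^j$, $\tau'$ is a multiple of $2^{j-J}$, and $0\le j\le J$. Since $d\ge2$,
$$\dim W\le C\sum_{j\le J}2^{jd}\,2^{J-j}\le CN^d.$$

Let $z$ be a $\rho$-trajectory of some $F\in\mathcal F$, issued from $A$. It is also a $2^{-j}$-trajectory, so it stays within $2^{-j}$ of a curve $z^j$ of $\mathcal S^j$. Put $z^{-1}=0$. If $|\bar z-z|\le\rho$ on $[0,\tau]$, write
$$\Phi(\bar z,\tau)=\big[\Phi(\bar z,\tau)-\Phi(z^J,\tau)\big]+\sum_{j=0}^J\big[\Phi(z^j,\tau)-\Phi(z^{j-1},\tau)\big].$$
By (1.1), the first bracket has squared norm at most $2/N$. In the bracket of index $j$, round $\tau$ down to a multiple of $2^{j-J}$. The result lies in $W$, and the squared error is at most $C2^{-j}2^{j-J}=C/N$.

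Hence (3.2) holds with $\eta=C\ell/\sqrt N$. The quantities $N^2$, $L^2/(\rho^2N)$ and $L^2/\rho$ are all at most $CN^d$, so Lemma 3.3 gives the result. ∎

## 4. Lower bounds on the matching distance.

In this section, we show that there are too few sketches to account for random displacements.

### 4.1. Noisy point clouds.

*Proof of the lower bounds in Theorem 2.1.* Take $\rho=r/8$, so that $\ell\le C\log n$. Suppose that one of the families of Section 3.2 has at most $e^{n/4}$ members, each with $|\Omega\setminus U|\le2^{-d-2}$.

If the corresponding distance is less than $L$, Lemma 1.2 provides a sketch in the family and a point $b$ of a fixed $\rho$-net of a bounded ball such that, for all $i$,
$$x_i\notin U\qquad\text{or}\qquad|y_i-b-\bar z_{Q(x_i)}(1)|\le2\rho.\tag{4.1}$$
Here $Q(x)$ is the cell containing $x$.

For a fixed sketch and a fixed $b$, the events (4.1) are independent. The $i$-th has probability at most $\mathbb P(x_i\notin U)+1/4$, and
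$$\frac1n\sum_i\mathbb P(x_i\notin U)\le2^d|\Omega\setminus U|\le\frac14.$$
By the arithmetic–geometric mean inequality, they all occur with probability at most $2^{-n}$. The distance is therefore at least $L$, except with probability $C\rho^{-d}e^{n/4}2^{-n}\le e^{-n/4}$.

Proposition 3.5 supplies such a family for $L=c\delta/\log^3n$. This proves the lower bound in (1). If $P\le n^{1-1/d}$, Proposition 3.4 supplies one for $L=c\min\{1,\mu/\log^2n\}$, which proves (2). If $P>n^{1-1/d}$, then $\mu\le\delta$. The lower bound in (3) follows in both cases. ∎

Under the hypothesis of Corollary 2.2(1), we have $P\le n^{1-1/d}$ and $\mu\ge\log^2n$, so that statement follows as well.

**Example 4.1 (Aligned grids).** The randomness of $X$ cannot simply be dropped. Let $X$ be the regular grid, and suppose that $\Theta$ contains the coordinate directions. In each of them, use a piecewise linear profile with slope $-2/(1-t)$ within distance $(1-t)^2r$ of the grid planes, vanishing on these planes and beyond twice that distance. This field carries $Y$ to $X$ at cost $C\sqrt{Pr/h}$, which tends to $0$ for fixed $P$.

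### 4.2. A single deformation.

We fix a smooth function $\beta$ equal to $1$ on $[-\frac18,\frac18]^d$ and supported in $(-\frac14,\frac14)^d$.

*Proof of Theorem 2.3.* Choose $\gamma<\gamma'<3d/4$. Let $q_{k,j}$ be the centers of the dyadic cubes of side $2^{-k}$ in $\Omega$, and let $\zeta_{k,j}$ be independent uniform signs. Set $\varphi=\mathrm{Id}+u$, where
$$u(x)=\varepsilon'\sum_{k\ge1}2^{-k\gamma'}\sum_j\zeta_{k,j}\,\beta\big(2^k(x-q_{k,j})\big)\,e_1.$$
Uniformly in the signs, $\|u\|_{C^\gamma}=O(\varepsilon')$. For small $\varepsilon'$, the maps $\mathrm{Id}+tu$ are $2$-Lipschitz diffeomorphisms. Their velocity $u\circ(\mathrm{Id}+tu)^{-1}$ is supported in $\Omega$ and is $O(\varepsilon')$ in $C^\gamma$, hence also in $H^{(d+1)/2}$. Taking $\varepsilon'$ small proves (1).

Fix $P$ and a large $k$, and let $\rho=\varepsilon'2^{-k\gamma'}/10$. Apply Proposition 3.4 with a constant $L=c$ for which $|\Omega\setminus U|\le4^{-d-1}$.

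Call *plateau* the cube of side $2^{-k}/4$ centered at $q_{k,j}$. The plateaus have total volume $4^{-d}$, and the cells are much smaller than the plateaus. A plateau containing no cell of $U$ thus has at least half of its volume outside $U$. So at least half of the $2^{kd}$ plateaus contain a cell of $U$. For each sketch, select one such cell $Q$ in each of these plateaus, and let $x_Q$ be its center.

Suppose that a cloud $X$ meets every cell and that $D_\Theta(X,\varphi(X))<L$ for some $P$ directions. By Lemma 1.2, there are a sketch and a point $b$ of a fixed $\rho$-net such that
$$|\varphi(x_Q)-b-\bar z_Q(1)|\le3\rho\quad\text{for all selected cells }Q.\tag{4.2}$$
Condition on the signs of all generations other than $k$. Each $\varphi(x_Q)$ then depends only on the sign of its own plateau, and its two possible values are $20\rho$ apart. For a given sketch and a given $b$, the probability of (4.2) is therefore at most $2^{-2^{kd-1}}$.

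The number of choices of the sketch and of $b$ is $\exp(O(k^22^{4k\gamma'/3}))$, with an implied constant independent of $k$. Since $4\gamma'/3<d$, the probability that some choice satisfies (4.2) tends to $0$ as $k\to\infty$. Almost surely, for every $P$ there is thus a $k$ for which no choice does. This proves (2), with $h_P$ a third of the side of the cells. ∎

## 5. Exact matching with few slices.

In this section, we prove the upper bounds. The one in Theorem 2.1(1) is direct. The field $\sum_ir\xi_i\,\beta((x-x_i)/h)$ carries $X$ to $Y$, and its terms have disjoint supports. Its $\dot H^k$ norm is at most $Crh^{-k}$ for each integer $0\le k\le d+1$. By interpolation,
$$D(X,Y)\le Crh^{-(d+1)/2}=C\delta.$$

From now on, the directions are random and $P\ge C\log^2n$. We work on the event that $\Sigma=\frac1P\sum_p\theta_p\theta_p^T\succeq\frac1{2d}\mathrm{Id}$, whose probability is at least $1-n^{-2}$ by Hoeffding's inequality.

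A linear field $x\mapsto Mx$ is represented on the ball $B_\varrho$ by $F(\theta,s)=M\Sigma^{-1}\theta\,\mathbf 1_{|s|\le\varrho}$, whose norm is at most $C|M|\sqrt\varrho$. In particular, the contraction $x\mapsto(1-t)^2x$ of a bounded set has bounded cost, as it does for subcritical Sobolev metrics [BM19]. Contracting $X$ and expanding $Y$ gives
$$D_\Theta(X,Y)\le C.\tag{5.1}$$

### 5.1. Linearization around a shear.

For $0\le a\le1$, let $S_tx=x+at(x\cdot e_1)e_2$. We fix three nonzero real functions:

- a function $\chi\in C_c^\infty(0,1)$;
- a smooth function $\omega$ on the sphere, supported in $\{|\theta\cdot e_2|\ge1/2\}$;
- an even Schwartz function $\psi$ whose Fourier transform is supported in $[-2,-1]\cup[1,2]$.

We normalize each of them in $L^2$. For $N\ge1$, set $\psi_N=\sqrt N\,\psi(N\cdot)$. To $g\in H^d$ we associate the field
$$w_t(x)=\frac{\chi(t)}P\sum_p\omega(\theta_p)\,\big(g_t(\theta_p,\cdot)*\psi_N\big)(\theta_p\cdot S_tx).$$
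By the Cauchy–Schwarz inequality,
$$\|\nabla^kw_t\|_\infty\le CN^k\|g_t\|,\qquad k=0,1,2.\tag{5.2}$$

If $z$ is an integral curve of $w$, then $S_tz(t)$ is an integral curve of
$$x\mapsto a(x\cdot e_1)e_2+S_tw_t(S_t^{-1}x).$$
The second term is a sliced field, of norm at most $C\|\psi_N'\|_{L^1}\|g_t\|\le C\sqrt N\|g_t\|$. The shear can be undone afterwards at cost $Ca$. So if the flow of $w$ carries $Z$ to $Z'$ inside $[-2,3]^d$, then
$$D_\Theta(Z,Z')\le C\big(a+\sqrt N\|g\|\big).\tag{5.3}$$

The linearized endpoint map is $B_Zg=\big(\int_0^1w_t(z_i)\,dt\big)_{i\le n}$. It acts in the same way on each component of $g$, and we view it as an operator from $H$ to $\mathbb R^n$.

**Lemma 5.1 (Gram matrix).** *There is $C_1=C_1(d)$ such that, if*
$$C_1n^{1/d}\le N\le n^4,\qquad P\ge C_1\log^2n,\qquad PN(1+aN)\ge C_1n\log n,\tag{5.4}$$
*then for each of $Z=X$ and $Z=Y$, the spectrum of $B_ZB_Z^*$ lies in $[\frac12,2]$ with probability at least $1-n^{-2}$.*

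*Proof.* Let $\kappa=\psi*\psi$. Then $B_ZB_Z^*=\frac1P\sum_p\Gamma^{\theta_p}$, where, with $y=z_i-z_j$,
$$\Gamma^\theta_{ij}=\omega(\theta)^2\,k\big(N\theta\cdot y,\ aN(\theta\cdot e_2)(y\cdot e_1)\big),\qquad k(s,s')=\int\chi(t)^2\kappa(s+ts')\,dt.$$
The function $k$ is Schwartz on $\mathbb R^2$. Indeed, write $\kappa$ as a Fourier integral in a variable $\lambda$ with $1\le|\lambda|\le2$. The change of variables $(\lambda,t)\mapsto(\lambda,\lambda t)$ then exhibits $k$ as the Fourier transform of a smooth compactly supported function.

We first bound the norm of $\Gamma^\theta$. The points $z_j$ are independent, and the sum of their densities is at most $2^dn$. Fix $\theta$ and $i$, and condition on $z_i$. Integrating first along $e_2$ and then along $e_1$ gives
$$\mathbb E\sum_{j\ne i}|\Gamma^\theta_{ij}|\le\frac{Cn}{N(1+aN)}.$$
The summands are independent and bounded by $C$, and their sum is $CnN$-Lipschitz in $\theta$. Apply Chernoff's inequality and take a union bound over $i$ and a net of directions of polynomial size. With probability at least $1-n^{-3}$, this gives
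$$\sup_\theta\|\Gamma^\theta\|\le\sup_{\theta,i}\sum_j|\Gamma^\theta_{ij}|\le M:=C\Big(\frac n{N(1+aN)}+\log n\Big).$$

Next, we estimate the mean over $\theta$. We have
$$\int\Gamma^\theta_{ij}\,d\sigma(\theta)=\int\chi(t)^2\,k_0(NS_ty)\,dt,\qquad k_0(x)=\int\omega(\theta)^2\kappa(\theta\cdot x)\,d\sigma(\theta).$$
In polar coordinates, $k_0$ is the Fourier transform of a smooth function supported in an annulus. So it is Schwartz, and $k_0(0)=1$. The points are $h/4$-separated, so the off-diagonal row sums of the mean are at most $C(Nh)^{-d-1}\le1/4$. Its spectrum therefore lies in $[\frac34,\frac54]$.

Finally, we use the matrix Chernoff inequality [Tro12, Theorem 1.1]. Consider $P$ independent copies of a positive semidefinite $n\times n$ matrix of norm at most $M$, whose mean has spectrum in $[\frac34,\frac54]$. Their average has spectrum in $[\frac12,2]$, except with probability $2ne^{-cP/M}$. We apply this conditionally on $Z$ and take $C_1$ large. ∎

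### 5.2. From the linearized problem to an exact matching.

We use the Euclidean norm on $(\mathbb R^d)^n$. Very small displacements can be realized by a fixed point argument.

**Lemma 5.2 (Small corrections).** *Suppose that the spectrum of $B_ZB_Z^*$ lies in $[\frac12,2]$ and that $|e|\le c/N$. Then there is $g$ with $\|g\|\le C|e|$ whose flow carries $Z$ to $Z+e$, staying within $C|e|$ of $Z$.*

*Proof.* For $|u|\le2|e|$, let $g=B_Z^*(B_ZB_Z^*)^{-1}u$, and let $Z(t)$ be the transported cloud. By (5.2), $\int_0^1\operatorname{Lip}(w_t)\,dt\le CN|u|\le1$. Moreover,
$$\Big|\int_0^\tau w_t(Z)\,dt\Big|=|B_Z(\mathbf 1_{t\le\tau}\,g)|\le C|u|.$$
Grönwall's lemma gives $|Z(t)-Z|\le C|u|$. Hence $Z(1)=Z+u+E(u)$, where $E$ is continuous and $|E(u)|\le CN|u|^2\le|e|$. By Brouwer's theorem, the map $u\mapsto e-E(u)$ has a fixed point in the ball $|u|\le2|e|$. ∎

The displacement $Y-X$ has norm of order $r\sqrt n$, which may be far too large for this lemma. We use its randomness to get close enough to $Y$ first.

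**Lemma 5.3 (Approximate matching).** *Fix $X$ and $\Theta$ such that the spectrum of $B_XB_X^*$ lies in $[\frac12,2]$. Assume $N\le n^4$ and $Nr\log^{3/2}n\le c$, and let $g=B_X^*(B_XB_X^*)^{-1}(Y-X)$. With probability at least $1-n^{-2}$, the flow of $w$ carries each $x_i$, inside $[-1,2]^d$, to a point within $CNr^2\log^2n$ of $y_i$.*

*Proof.* Set $V_{t,t'}(x)=\int_t^{t'}w_\tau(x)\,d\tau$ and $r'=Cr\sqrt{\log n}$. We claim that, with the stated probability,
$$|V_{t,t'}(x)|\le r'\sqrt{t'-t},\qquad|\nabla V_{t,t'}(x)|\le Nr'\min\big\{\sqrt{t'-t},\ n(t'-t)\big\}\tag{5.5}$$
for all $t<t'$ and all $x\in[-1,2]^d$.

The vector $(B_XB_X^*)^{-1}(Y-X)$ has $\ell^1$ norm at most $Cnr$, so $\|g_t\|\le Cnr$ for every $t$. By (5.2),
$$\|\nabla^kw_t\|_\infty\le CN^knr,\qquad k=0,1,2.\tag{5.6}$$
This proves the bound involving $n(t'-t)$, and all of (5.5) when $t'-t\le n^{-2}$.

For $k=0,1$, estimate (5.2) also shows that each entry of $\nabla^kV_{t,t'}(x)$ is a linear form in $Y-X$ of norm at most $CN^k\sqrt{t'-t}$. The coordinates of $Y-X$ are independent, centered and bounded by $r$. Hoeffding's inequality therefore gives (5.5) on a net of mesh $n^{-6}$ in $(t,t',x)$. By (5.6), the bounds extend to all triples with $t'-t\ge n^{-2}$, which proves the claim.

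Let $z$ be the integral curve issued from $x_i$. Suppose that its $\frac12$-Hölder seminorm on $[0,\tau]$ is at most $2r'$, so that it stays in $[-1,2]^d$. For $t<t'\le\tau$, divide $[t,t']$ into $2^k$ equal intervals $[t_j,t_{j+1}]$ and set
$$I_k=\sum_jV_{t_j,t_{j+1}}(z(t_j)).$$
Then $I_0=V_{t,t'}(z(t))$ and $I_k\to z(t')-z(t)$. With $\Delta=2^{-k-1}(t'-t)$, estimate (5.5) gives
$$|I_{k+1}-I_k|\le2^k\cdot Nr'\min\{\sqrt\Delta,n\Delta\}\cdot2r'\sqrt\Delta=Nr'^2(t'-t)\min\{1,n\sqrt\Delta\}.$$
Summing over $k$, we obtain
$$|z(t')-z(t)-V_{t,t'}(z(t))|\le CNr'^2(t'-t)\log n.\tag{5.7}$$

By assumption $CNr'\log n\le\frac12$, so the seminorm is in fact at most $\frac32r'$. Since $z$ is Lipschitz, this seminorm is continuous in $\tau$ and tends to $0$ with $\tau$. The bound therefore propagates up to $\tau=1$. We conclude by taking $(t,t')=(0,1)$ in (5.7), because $V_{0,1}(x_i)=y_i-x_i$. ∎

**Proposition 5.4 (Cost of the matching).** *Assume (5.4) and*
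$$\sqrt n\,N^2r^2\log^2n\le c.\tag{5.8}$$
*Then $D_\Theta(X,Y)\le C(a+r\sqrt{nN})$ with probability at least $1-Cn^{-2}$.*

*Proof.* Condition (5.8) implies $Nr\le Cn^{-1/4}$, so Lemmas 5.1 and 5.3 apply. They carry $X$ to a cloud $Y+e$, using a control of norm at most $Cr\sqrt n$, with
$$|e|\le C\sqrt n\,Nr^2\log^2n\le r\sqrt n.$$
By (5.8), $N|e|$ is small enough to apply Lemma 5.2 at $Z=Y$. This carries $Y$ to $Y+e$, again using a control of norm at most $Cr\sqrt n$. We conclude by (5.3) and the triangle inequality. ∎

### 5.3. Choice of the parameters.

*Proof of the upper bound in Theorem 2.1(3).* Let $\Lambda=\delta+\mu$. If $\Lambda\ge\log^{-3}n$, the result follows from (5.1). Otherwise, take
$$a=\Lambda,\qquad N_0=\frac{\Lambda^2}{r^2n},\qquad N=C_1N_0\log n.$$
Since $\delta\le\Lambda\le1$ and $r\ge n^{-2}$, we have $n^{1/d}\le N_0\le n^3$. If $\Lambda\ge rn/\sqrt P$, then $PN_0\ge n$. If $\Lambda^5\ge r^4n^3/P$, then $PaN_0^2\ge n$. One of these two cases occurs, so (5.4) holds.

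To check (5.8), note that $r^2n^{3/2}\ge\delta^2$ because $d\ge2$, and that $r^2n^{3/2}\ge\mu^{5/2}$ by the definition of $\mu$. Hence
$$\sqrt n\,N_0^2r^2=\frac{(\delta+\mu)^4}{r^2n^{3/2}}\le8(\delta^2+\mu^{3/2})\le16\Lambda^{3/2}.$$
The left-hand side of (5.8) is thus at most $C\log^{-1/2}n$. Proposition 5.4 gives $D_\Theta(X,Y)\le C\Lambda\sqrt{\log n}$. ∎

*Proof of Corollary 2.2(2).* Take $a=\delta$ and $N=C_1n^{1/d}$. The hypotheses imply (5.4). The left-hand side of (5.8) equals $C_1^2\delta^2n^{1/d-1/2}\log^2n$, which is small if $d\ge3$, or if $d=2$ and $\delta\le c/\log n$. Proposition 5.4 gives $D_\Theta(X,Y)\le C\delta$. ∎
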